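\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sm}{\setminus}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\barren}{barren}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\mb}{mb}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\title{Variation independence in sparse marginal log-linear models for mixed graphs}
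\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evans and Richardson showed that the ingenuous marginal log-linear parameters of an acyclic directed mixed graph (ADMG) model are variation independent exactly when no head has three or more vertices. We strengthen this theorem in three ways, for arbitrary finite state spaces. First, we decide variation independence for every sub-model obtained by setting effects to zero, or more generally by imposing a linear regression on each head. The criterion involves only pairs of heads. Second, we determine exactly which intercepts must be left unspecified for the remaining parameters to be variation independent. In particular, every ADMG model of dimension $d$ has $d-1$ variation independent linear combinations of its parameters, and these include all the interactions. Third, if some head has three or more vertices, then no continuous choice of nuisance parameters completes the odds ratios of the two-element heads to a variation independent parametrization.
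\end{abstract}

\section{Introduction}

A marginal log-linear (MLL) model describes a contingency table through interactions computed in several of its margins \citep{br02}. The margins must fit together, so a list of parameter values need not correspond to any distribution. When every list does, the parameters are \emph{variation independent}. They can then be given independent priors, or be regressed on covariates, without side conditions.

\citet{er13} attached an MLL parametrization, which they called \emph{ingenuous}, to each acyclic directed mixed graph (ADMG). Its parameters come in blocks indexed by vertex sets known as \emph{heads}. They proved that it is variation independent precisely when all heads have at most two vertices.

To see what this leaves open, take the graph $1\leftrightarrow2\leftrightarrow3$, whose model is $X_1\indep X_3$, with variables coded as $\pm1$. The parameters are three marginal logits, the log odds ratios of $(X_1,X_2)$ and $(X_2,X_3)$, and a three-way interaction. Suppose the logits are zero and both log odds ratios equal $4s$. Then $X_2$ has correlation $\tanh s$ with each of two independent variables, which is impossible once $\tanh s>1/2$. So the parameters are variation dependent. However, the difficulty vanishes in the sub-model where one log odds ratio is zero, even if the three-way interaction is kept. It also vanishes if we do not prescribe the logit of $X_2$, because all values of the other parameters can be realized when one state of $X_2$ is rare enough. This may suggest that variation independence could be restored by keeping the odds ratios and replacing the logits with something better. We will see that it cannot.

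\subsection{Summary of Results}

We settle these three points for all ADMGs and all finite state spaces.
\begin{enumerate}[(1)]
\item A sparse sub-model is variation independent if and only if, whenever two of its retained heads intersect, one lies among the ancestors of the other (Theorem \ref{thm:sub}). The result also covers regression and context-specific constraints.
\item In the full model, the parameters other than the intercepts of a vertex set $R$ are variation independent if and only if every head has at most two vertices outside $R$ (Corollary \ref{cor:full}). Theorem \ref{thm:int} gives the corresponding criterion for sparse sub-models.
\item The model has a variation independent parametrization, of any form, which contains the ingenuous parameters of the two-element heads if and only if every head has at most two vertices (Theorem \ref{thm:top}).
\end{enumerate}
The theorem of Evans and Richardson is the unconstrained case of (1), and the case $R=\emptyset$ of (2).

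Sections \ref{sec:mll} and \ref{sec:admg} review MLL parameters and ADMGs. Section \ref{sec:sub} introduces the sub-models and discusses earlier work. The main results are stated in Section \ref{sec:vi} and applied in Section \ref{sec:ex}. Their proofs occupy Section \ref{sec:proofs}.

\section{Marginal Log-Linear Parameters}\label{sec:mll}

Let $V$ be a finite set, and let $X_v$ take values in $\X_v=\{0,\dots,k_v-1\}$, where $k_v\ge2$. Write $\X_A=\prod_{v\in A}\X_v$ and $\X=\X_V$. Distributions $p$ on $\X$ are strictly positive unless we say otherwise, and $p_A$ is the margin on $A$. We often omit the braces around small sets.

For a function $f$ of $x$, let $\Delta_vf$ be $f$ minus its unweighted average over $x_v$. These operators are commuting projections, and we put $\Delta_A=\prod_{v\in A}\Delta_v$. Let $I_A$ be the space of functions of $x_A$ which sum to zero over each argument, with $I_\emptyset=\R$. The space of functions on $\X_M$ is the orthogonal direct sum of the $I_A$ with $A\subseteq M$, and $\Delta_H$ projects onto the summands with $A\supseteq H$. Two consequences will be used often.
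\begin{itemize}
\item $\Delta_Hf=0$ if and only if $f$ is a sum of functions each of which omits some $x_h$, $h\in H$.
\item If $B,B'$ are disjoint and $\Delta_{uw}f=0$ for all $u\in B$ and $w\in B'$, then $f$ is the sum of a function omitting $x_B$ and a function omitting $x_{B'}$.
\end{itemize}

\begin{definition}
For $A\subseteq M\subseteq V$, the \emph{MLL parameter} $\lambda_A^M$ is the component of $\log p_M$ in $I_A$. We call $A$ its \emph{effect}.
\end{definition}

The next lemma is the classical mixed parametrization of a table \citep{csiszar75,bn78}. We need it for arrays which do not sum to one.

\begin{lemma}\label{lem:mixed}
Let $q$ be a positive array on $\X_Q$ and let $\phi\in I_Q$. Exactly one positive array $m$ on $\X_Q$ satisfies $\Delta_Q\log m=\phi$ and $\sum_{x_h}m=\sum_{x_h}q$ for all $h\in Q$.
\end{lemma}

\begin{proof}
If $Q=\emptyset$ then $m=e^\phi$. Otherwise the non-negative arrays with the required margins form a compact convex subset of $q+I_Q$. On this set the function $\sum m(\log m-1-\phi)$ is strictly convex. Its minimizer is positive, since $q$ is positive and $t\log t$ has slope $-\infty$ at zero. A positive array is a critical point exactly when $\log m-\phi$ is orthogonal to $I_Q$.
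\end{proof}

\section{Acyclic Directed Mixed Graphs}\label{sec:admg}

An ADMG $\G$ on $V$ has directed and bidirected edges, and no directed cycle. We write $\pa(A)$ for the parents of $A$, and $\an(A)$ for its ancestors, which include $A$ itself. A set $D$ is \emph{ancestral} if $D=\an(D)$. The set $\barren(A)$ consists of the vertices of $A$ with no proper descendant in $A$, and $A$ is \emph{barren} if $A=\barren(A)$. The \emph{district} $\dis_D(u)$ is the set of vertices reachable from $u$ by bidirected paths inside $D$, including $u$.

\begin{definition}[\citealp{richardson09}]
A non-empty barren set $H$ is a \emph{head} if it lies in a single district $C$ of $\an(H)$. Its \emph{tail} is $\tail(H)=(C\sm H)\cup\pa(C)$.
\end{definition}

For barren $H$ we put $H^-=\an(H)\sm H$, so $\tail(H)\subseteq H^-$ for a head. If a non-empty set $C$ is connected by bidirected edges within itself, then $\barren(C)$ is a head, because $C\subseteq\an(\barren(C))$.

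Let $\M(\G)$ be the set of positive distributions obeying the global Markov property for $\G$. We use the following equivalent description \citep{richardson03}. For $D$ ancestral and $u\in\barren(D)$, let $\mb(u,D)=(\dis_D(u)\cup\pa(\dis_D(u)))\sm u$. Every $p\in\M(\G)$ satisfies
\begin{equation}\label{eq:local}
p(x_u\mid x_{D\sm u})=p(x_u\mid x_{\mb(u,D)}).
\end{equation}
Conversely, fix a topological ordering. If \eqref{eq:local} holds whenever $u$ is the last vertex of an ancestral set $D$, then $p\in\M(\G)$.

\subsection{The Ingenuous Parameters}

The ingenuous parameters of a head $H$ with tail $T$ are the $\lambda_A^{H\cup T}$ with $H\subseteq A\subseteq H\cup T$. It is convenient to add them together, and to define a similar block for every non-empty barren set $H$:
\[
\theta_H(p)=\Delta_H\log p_{\an(H)}=\Delta_H\log p(x_H\mid x_{H^-}).
\]
This block lies in $\Theta_H=\bigoplus_{A:\,\barren(A)=H}I_A$. Each non-empty $A$ occurs for exactly one $H$, so
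\begin{equation}\label{eq:dim}
\textstyle\sum_H\dim\Theta_H=|\X|-1 .
\end{equation}
We write $\theta(p)$ for the collection of all the blocks.

\begin{lemma}\label{lem:unique}
If $D$ is ancestral, then $p_D$ is determined by the $\theta_H(p)$ with $H\subseteq D$.
\end{lemma}

\begin{proof}
Let $H=\barren(D)$, so that $D=\an(H)$. The sets $D\sm h$, $h\in H$, are ancestral, and their margins are determined by induction. Apply Lemma \ref{lem:mixed} for each value of $x_{H^-}$.
\end{proof}

We will rely on the following published result. It is Theorem 4.7 of \citet{er13}, applied to the completion of $\G$ with a bidirected edge between every pair of vertices. The last sentence is established in its proof. (Numbers refer to the arXiv version.)

\begin{theorem}[Evans and Richardson]\label{thm:er}
A positive distribution $p$ lies in $\M(\G)$ if and only if $\theta_H(p)=0$ for each non-empty barren set $H$ which is not a head, and $\theta_H(p)$ depends only on $x_{H\cup\tail(H)}$ for each head $H$. In that case $\theta_H(p)$ is the sum of the ingenuous parameters of $H$.
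\end{theorem}

\section{Sub-Models and Conflicts}\label{sec:sub}

The block $\theta_H$ records the interaction among the variables in $H$ as a function of the tail. We form sub-models by restricting that function.

\begin{definition}
For each head $H$, choose a linear space $F_H$ of functions of $x_{\tail(H)}$, possibly zero. Put $F_H=0$ for the other barren sets. Let
\[
L_H=\operatorname{span}\{f\phi: f\in F_H,\ \phi\in I_H\},\qquad L=\textstyle\bigoplus_HL_H .
\]
The associated \emph{sub-model} is $\{p:\theta(p)\in L\}$. A vector $\theta\in L$ is \emph{attainable} if $\theta=\theta(p)$ for some positive $p$. The sub-model is \emph{variation independent} if every $\theta\in L$ is attainable.
\end{definition}

By Theorem \ref{thm:er}, each sub-model is contained in $\M(\G)$. Taking every $F_H$ as large as possible gives $\M(\G)$ itself, which we call the \emph{full model}. Theorem \ref{thm:sub} will show that a vector with only one non-zero block is always attainable. Each block therefore ranges over all of $L_H$, and our definition agrees with the usual one, that the joint range is the product of the individual ranges.

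\begin{example}
Keep the ingenuous parameters whose effects lie in an arbitrary family $\mathcal S$, and set the rest to zero. This is the sub-model in which $F_H$ is the sum of the spaces $I_{A\sm H}$ over $A\in\mathcal S$ with $\barren(A)=H$. We call it a \emph{sparse} sub-model.
\end{example}

\begin{definition}\label{def:conflict}
A head $H$ is \emph{active at} $x\in\X$ if $f(x)\ne0$ for some $f\in F_H$. A set $\{v,a,b\}$ is a \emph{conflict} if there are heads $H$ and $K$, active at a common $x$, with
\begin{equation}\label{eq:conflict}
v\in H\cap K,\qquad a\in H\sm\an(K),\qquad b\in K\sm\an(H).
\end{equation}
\end{definition}

The three vertices in \eqref{eq:conflict} are distinct, and none has a proper descendant in $\an(H\cup K)$. In a sparse sub-model each head is active everywhere or nowhere, since each space $I_A$ contains a function with no zeros.

\begin{lemma}\label{lem:full}
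In the full model, the conflicts are exactly the three-element subsets of heads. More precisely:
\begin{enumerate}[(i)]
\item if heads $H,K$ satisfy \eqref{eq:conflict}, then $\barren(H\cup K)$ is a head containing $v,a,b$;
\item any three vertices of a head $H_0$ can be labelled $v,a,b$ so that \eqref{eq:conflict} holds for some heads $H,K\subseteq\an(H_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The districts of $v$ in $\an(H)$ and in $\an(K)$ have a bidirected-connected union $C$, and $\barren(C)=\barren(H\cup K)$.

(ii) Take a minimal tree of bidirected edges in $\an(H_0)$ which contains the three vertices, and let $C$ be its vertex set. Its leaves are among the three. Call two leaves $a$ and $b$, and the remaining vertex $v$. Then $H=\barren(C\sm b)$ and $K=\barren(C\sm a)$ are heads. They satisfy \eqref{eq:conflict} because $v,a,b$ have no proper descendants in $\an(H_0)$.
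\end{proof}

\subsection{Relationship to Prior Work}

\citet[Theorem 4]{br02} characterize variation independence of hierarchical and complete MLL parametrizations by ordered decomposability of the margins; \citet{rb23} give a survey. That criterion concerns the saturated model, and is not necessary for a sub-model (Example \ref{ex:laminar}). \citet{evans15} treats some complete parametrizations which are not hierarchical, and \citet{lmb09} use ordered decomposability for certain bidirected graphs.

The closest result is Theorem 5.5 of \citet{er13}, which concerns the full model. Those authors also fit sparse sub-models, as do \citet{serr13} for nested Markov models, but neither paper determines which sub-models are variation independent. Context-specific constraints in marginal models are studied by \citet{cf14} and \citet{nc17}. \citet{er14} describe the range of the conditional probability parameters of an ADMG model. \citet{evans11} seeks variation independence through Fourier--Motzkin elimination, which changes the parameters. Theorem \ref{thm:top} limits what any such change can preserve.

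Several ingredients of our proofs are borrowed. The incompatibility of two strong correlations with one independence is the obstruction used by \citet{er13}. Simplifying odds ratios by making outcomes rare goes back to \citet{cornfield51}. Invariance of binary tables under reversal of all signs is studied by \citet{mw16}, and our use of the Borsuk--Ulam theorem follows a standard pattern \citep{matousek03}.

\section{Variation Independence}\label{sec:vi}

Our first result classifies all the sub-models of Section \ref{sec:sub}. No hierarchy among the retained effects is assumed.

\begin{theorem}\label{thm:sub}
For any ADMG and any finite state spaces, a sub-model is variation independent if and only if it has no conflict. Equivalently, any two intersecting heads $H,K$ which are active at a common $x$ must satisfy $H\subseteq\an(K)$ or $K\subseteq\an(H)$.
\end{theorem}

The proof is in Section \ref{pf:sub}. With Lemma \ref{lem:full} it recovers the theorem of Evans and Richardson. It also shows that a variation dependent sub-model always has an unattainable vector with only two non-zero blocks.

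\subsection{Unspecified Intercepts}

The \emph{intercept} of a vertex $r$ is $\lambda_r^{r\cup\tail(r)}$, the component of $\theta_r$ in $I_r$. It is unconstrained in the sub-model when $F_r$ contains the constants. We say that \emph{the parameters other than the intercepts of $R$ are variation independent} if every $\theta\in L$ can be made attainable by altering only the intercepts of vertices in $R$.

Let $e_R$ be the vector whose block at $\{r\}$ is $\Delta_r\mathbb I\{x_r=0\}$ for each $r\in R$, and whose other blocks vanish. Moving in the direction $e_R$ makes the non-zero states of these variables rarer.

\begin{theorem}\label{thm:int}
Consider a sub-model in which all intercepts are unconstrained and each head is active everywhere or nowhere. For $R\subseteq V$, the following are equivalent:
\begin{enumerate}[(i)]
\item the parameters other than the intercepts of $R$ are variation independent;
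\item every conflict contains a vertex of $R$;
\item for each $\theta\in L$ there is $t_0$ such that $\theta+te_R$ is attainable for all $t\ge t_0$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{pf:int}.

\begin{corollary}\label{cor:full}
In the full model, the parameters other than the intercepts of $R$ are variation independent if and only if $|H\sm R|\le2$ for every head $H$.

Moreover, let $\G$ be any ADMG and let $d=\dim L$. Any $d-1$ linearly independent linear functions of the ingenuous parameters which vanish on $e_V$ map $\M(\G)$ onto $\R^{d-1}$. In particular, the parameters $\lambda_A^M$ with $|A|\ge2$ in the ingenuous parametrization are always variation independent.
\end{corollary}

\begin{proof}
The first claim follows from Theorem \ref{thm:int} and Lemma \ref{lem:full}. For the second, use (iii) with $R=V$.
\end{proof}

Thus, however large the heads are, giving up a single linear combination of the parameters removes all variation dependence.

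\subsection{Arbitrary Nuisance Parameters}

A common remedy for variation dependence is to keep the measures of association and redesign the other parameters, as \citet{rrw17} do for the relative risk. Corollary \ref{cor:full} might suggest that only one new parameter is needed here. In fact the remedy fails even if we keep just two or three blocks of odds ratios.

By a \emph{variation independent parametrization} of $\M(\G)$ we mean any homeomorphism from $\M(\G)$ onto the product of the ranges of its components. The components need not be log-linear, or even differentiable.

\begin{theorem}\label{thm:top}
Suppose $\G$ has a head with at least three vertices. Then there are two or three heads of size two, with ingenuous parameters $\eta:\M(\G)\to\R^j$, such that $\eta$ is onto but no map of the form
\[
(\eta,\psi):\M(\G)\to\R^j\times Z
\]
is a homeomorphism, for any topological space $Z$.

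Consequently, for any ADMG $\G$, the model $\M(\G)$ has a variation independent parametrization containing the ingenuous parameters of all its two-element heads if and only if every head has at most two vertices.
\end{theorem}

The proof is in Section \ref{pf:top}. For the graph $1\leftrightarrow2\leftrightarrow3$, it shows that no variation independent parametrization contains both marginal odds ratios.

\section{Examples of Parsimonious Models}\label{sec:ex}

\begin{example}\label{ex:laminar}
In a bidirected graph the ingenuous parameters are the multivariate logistic parameters $\lambda_A^A$ of \citet{gm95}, for connected sets $A$. Here $\an(A)=A$, so a sparse sub-model is variation independent exactly when any two retained effects are nested or disjoint. For instance, on the complete graph with three vertices we may retain $1,2,3$ and $123$. This is the model of pairwise independence. It is variation independent, although its defining margins $12,13,23$ are not ordered decomposable.
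\end{example}

\begin{example}
Add to $1\leftrightarrow2\leftrightarrow3$ a binary vertex $0$ which is a parent of the other three. Let $F_{12}$ be spanned by $\mathbb I\{x_0=0\}$ and $F_{23}$ by $\mathbb I\{x_0=1\}$, and leave the other heads unrestricted. This imposes $X_1\indep X_2\mid X_0=1$ and $X_2\indep X_3\mid X_0=0$. The heads $12$ and $23$ are never active together, so the sub-model is variation independent.
\end{example}

\begin{example}
For the bidirected chain on $k\ge3$ vertices, the full model requires $k-2$ intercepts to be left unspecified. If only main effects and edge terms are retained, the conflicts are the sets $\{i-1,i,i+1\}$. Then $R=\{3,6,\dots\}$ suffices, and its size $\lfloor k/3\rfloor$ is the least possible.
\end{example}

\begin{example}
\citet[Section 6.4]{er13} select a bidirected model with 25 parameters for survey data on trust. Number the variables Trust, Helpful, MemUn, MemCh, ConLegis, ConClerg and ConBus from $1$ to $7$. The retained interactions are all the pairs in $\{1,2,4,6,7\}$, together with
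\[
34,\quad 37,\quad 56,\quad 57,\quad 157,\quad 234,\quad 367,\quad 467 .
\]
The effects $12$ and $14$ give a conflict, so this model is variation dependent. The set $\{1,3,5\}$ is not a conflict, since no retained effect contains $3$ together with $1$ or $5$. Hence the 21 parameters other than the intercepts of $\{2,4,6,7\}$ are variation independent.
\end{example}

Theorem \ref{thm:sub} does not cover constraints which tie different heads together, such as symmetry, and we do not classify them. The second part of Corollary \ref{cor:full} does carry over to any linear subspace of ingenuous parameters which contains $e_V$, because $\theta+te_V$ stays in that subspace.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:sub}}\label{pf:sub}

We begin with an existence result, in a form which will also serve for Theorem \ref{thm:int}. Fix $R\subseteq V$. For an array with $x_w$ among its arguments, define
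\[
S_wm=\sum_{x_w}m\quad(w\notin R),\qquad\qquad S_wm=m|_{x_w=0}\quad(w\in R).
\]
These operators commute, and we put $S_A=\prod_{w\in A}S_w$. When $R=\emptyset$ this is ordinary marginalization.

\begin{proposition}\label{prop:exist}
Suppose every conflict contains a vertex of $R$, and let $\theta\in L$. There is a positive array $m$ on $\X$ such that $S_Vm=1$ and $\Delta_H\log S_{V\sm\an(H)}m=\theta_H$ for every non-empty barren $H$.
\end{proposition}

\begin{proof}
Starting from $m_\emptyset=1$, we construct positive arrays $m_D$ on $\X_D$ for ancestral sets $D$, by induction on $|D|$. With $H=\barren(D)$, we require:
\begin{enumerate}[(a)]
\item $S_hm_D=m_{D\sm h}$ for all $h\in H$;
\item $\Delta_H\log m_D=\theta_H$;
\item $\Delta_{uw}\log m_D(x_D)=0$ whenever $u,w\in H\sm R$ are distinct and no head $K\subseteq D$ active at $x$ contains both.
\end{enumerate}
Every ancestral set can be reached from $V$ by repeatedly deleting a childless vertex. So (a) gives $S_{V\sm D}m_V=m_D$, and $m=m_V$ is the required array.

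\emph{Reduction to a slice.} Fix a non-empty ancestral $D$ and a value $z$ of $x_{D\sm H}$. Every head $K\subseteq D$ has its tail in $D\sm H$, so $z$ determines whether it is active. Conditions (a)--(c) can therefore be met separately for each $z$. For $A\subsetneq H$, the set $(D\sm H)\cup A$ is ancestral, and we already have the array
\[
n_A=m_{(D\sm H)\cup A}(\,\cdot\,,z)\quad\text{on }\X_A .
\]
These arrays satisfy $S_hn_A=n_{A\sm h}$ for $h\in A$. We must define $n_H=m_D(\,\cdot\,,z)$. Put
\[
Q=H\sm R,\qquad C=H\cap R,\qquad \mathcal K=\{K\cap Q: K\subseteq D\text{ is a head active at }z\}.
\]
Any two members of $\mathcal K$ are nested or disjoint. Otherwise there are active heads $K,K'\subseteq D$ and vertices $v\in K\cap K'$, $a\in K\sm K'$ and $b\in K'\sm K$, all in $Q$. Since $a$ and $b$ have no proper descendants in $D$, we have $a\notin\an(K')$ and $b\notin\an(K)$. Then $\{v,a,b\}$ is a conflict which misses $R$.

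\emph{A product array.} Suppose $|Q|\ge2$. Choose $B$ to be inclusion-maximal among the singletons of $Q$ and the members of $\mathcal K\sm\{Q\}$, and let $B'=Q\sm B$. Both sets are non-empty, and each member of $\mathcal K\sm\{Q\}$ lies inside one of them. Define
\[
q=\frac{n_{B\cup C}\;n_{B'\cup C}}{n_C}.
\]
We claim that, for $h\in H$,
\begin{equation}\label{eq:glue}
S_hq=n_{H\sm h}\quad\text{if no active head contained in }D\sm h\text{ contains }Q.
\end{equation}
Under this condition, no active head in $D\sm h$ meets both $B$ and $B'$. By (c) for $D\sm h$, we have $\Delta_{uw}\log n_{H\sm h}=0$ for all $u\in B\sm h$ and $w\in B'\sm h$. So $n_{H\sm h}$ is the product of a function omitting $x_B$ and a function omitting $x_{B'}$. Since $S_w$ is summation for $w\in Q$, it follows that
\[
n_{H\sm h}=\frac{n_{(B\cup C)\sm h}\;n_{(B'\cup C)\sm h}}{n_{C\sm h}}.
\]
The right side equals $S_hq$. Indeed, if $h\in Q$ then only one factor of $q$ involves $x_h$, and if $h\in C$ then $S_h$ is evaluation, which respects products and quotients. This proves \eqref{eq:glue}.

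\emph{Case 1: $|Q|\ge2$ and $Q\notin\mathcal K$.} Take $n_H=q$. Then (a) follows from \eqref{eq:glue}. The set $H$ is not an active head, so $\theta_H(\,\cdot\,,z)=0$. Each factor of $q$ omits a variable of $H$, so $\Delta_H\log q=0$, giving (b). If $u,w$ are as in (c), each factor $n_A$ of $q$ either omits one of them or has $\Delta_{uw}\log n_A=0$ by induction. This gives (c).

\emph{Case 2: $|Q|\le1$ or $Q\in\mathcal K$.} Now (c) is vacuous. There is a positive array $q$ on $\X_H$ with $S_hq=n_{H\sm h}$ for all $h\in Q$. For $|Q|\ge2$ this follows from \eqref{eq:glue}; for $Q=\{h\}$ take $q=n_C/k_h$; and for $Q=\emptyset$ take $q=1$.

On cells with $x_r=0$ for some $r\in C$, put $n_H=n_{H\sm r}$. This is unambiguous, since on cells with $x_r=x_{r'}=0$ both prescriptions give $n_{H\sm\{r,r'\}}$. It ensures (a) for $h\in C$. It also ensures (a) for $h\in Q$ on these cells, where both sides equal $n_{H\sm\{r,h\}}$.

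Let $\nabla_rf=f-f|_{x_r=0}$ and $\nabla_C=\prod_{r\in C}\nabla_r$. Since $\Delta_r\nabla_r=\Delta_r$ and $\Delta_C\theta_H=\theta_H$, condition (b) will follow from
\begin{equation}\label{eq:corner}
\nabla_C\Delta_Q\log n_H=\nabla_C\theta_H(\,\cdot\,,z).
\end{equation}
Both sides vanish wherever $x_r=0$ for some $r\in C$. Now fix a value $y$ of $x_C$ with no zero entry. At $y$, the left side of \eqref{eq:corner} is $\Delta_Q\log n_H(\,\cdot\,,y)$ plus elements of $I_Q$ computed from cells already defined. Thus \eqref{eq:corner} prescribes a value in $I_Q$ for $\Delta_Q\log n_H(\,\cdot\,,y)$. Lemma \ref{lem:mixed} supplies a positive array $n_H(\,\cdot\,,y)$ with this value and with the same margins as $q(\,\cdot\,,y)$. Doing this for each such $y$ establishes (a) and (b).
\end{proof}

For the converse we need two lemmas. The first reduces a conflict to a problem about three variables. Given distributions $\pi_w$ on $\X_w$, write $\pi_A=\prod_{w\in A}\pi_w$.

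\begin{lemma}\label{lem:two}
Let heads $H,K$ satisfy \eqref{eq:conflict}, and put $W=\an(H\cup K)\sm\{v,a,b\}$. Suppose $\theta_w(p)=\Delta_w\log\pi_w$ for every $w\in V$, and $\theta_J(p)=0$ for every barren $J\notin\{H,K\}$ with $|J|\ge2$. Then:
\begin{enumerate}[(i)]
\item $p(x_H\mid x_{H^-})$ has the same $(|H|-1)$-dimensional margins as $\pi_H$;
\item $p(x_a,x_b\mid x_W)=\pi_a(x_a)\pi_b(x_b)$;
\item $p(x_v,x_a\mid x_W)=p(x_H\mid x_{H^-})/\pi_{H\sm\{v,a\}}(x_{H\sm\{v,a\}})$.
\end{enumerate}
Statements (i) and (iii) also hold with $(K,b)$ in place of $(H,a)$.
\end{lemma}

\begin{proof}
If an ancestral set $D$ contains neither $H$ nor $K$, then $p_D$ and $\pi_D$ have the same parameters, so they are equal by Lemma \ref{lem:unique}. This applies to $\an(H)\sm h$ for $h\in H$, and to $W\cup\{a,b\}$. It gives (i) and (ii), and also $p_{H^-}=\pi_{H^-}$ and $p_W=\pi_W$.

For (iii), let $D=W\cup\{v,a\}$, which is ancestral, and let $q=p_{\an(H)}\pi_{D\sm\an(H)}$. For barren $J\subseteq\an(H)$ we clearly have $\theta_J(q)=\theta_J(p)$. Any other barren $J\subseteq D$ differs from $H$ and $K$, and contains a vertex $w$ which is independent of all the others under $q$. Then $\theta_J(q)$ is $\Delta_w\log\pi_w$ if $J=\{w\}$, and zero otherwise. So $p_D=q$ by Lemma \ref{lem:unique}, and dividing by $\pi_W$ gives (iii).
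\end{proof}

The second lemma provides incompatible tables with uniform margins, whatever the numbers of states. It is needed because a sub-model may fix the intercepts at zero.

\begin{lemma}\label{lem:tri}
There are $\alpha\in I_{va}$ and $\beta\in I_{vb}$, with $|\alpha|<1$ and $|\beta|<1$ everywhere, such that no distribution of $(X_v,X_a,X_b)$ has $p_{va}\propto1+\alpha$, $p_{vb}\propto1+\beta$ and $p_{ab}$ uniform.
\end{lemma}

\begin{proof}
It suffices to find $\alpha,\beta$ bounded by $1$ in absolute value for which there is no non-negative solution. By compactness of the simplex, $t\alpha,t\beta$ then have no solution for $t<1$ close enough to $1$.

Suppose first that $k_v,k_a,k_b$ are not all $3$. Choose $\phi_w\in I_w$ with values $\pm1$, apart from a single zero when $k_w$ is odd. Let $\alpha=\phi_v\phi_a$ and $\beta=\phi_v\phi_b$. In any solution the one-way margins are uniform, so
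\[
c_w:=P(\phi_w=1)=P(\phi_w=-1)\ge\tfrac13,\qquad \zeta:=P(\phi_v=0)\le\tfrac13,
\]
with equality only when the variable concerned has three states. The event $\{\phi_a=1,\phi_b=-1\}$ has probability $c_ac_b$, and on it $\phi_v=0$ almost surely. Also $P(\phi_v=0,\phi_a=1)=\zeta c_a$ and $P(\phi_v=0,\phi_b=-1)=\zeta c_b$. Hence $c_a\le\zeta$ and $c_b\le\zeta$, which forces $k_v=k_a=k_b=3$, a contradiction.

If all three variables are ternary, work modulo $3$. Let $1+\alpha$ equal $2,1,0$ when $x_a-x_v=0,1,2$ respectively, and let $1+\beta$ equal $2,0,1$ when $x_b-x_v=0,1,2$. In any solution, $U=X_a-X_v\in\{0,1\}$ and $U'=X_b-X_v\in\{0,2\}$, and each is zero with probability $2/3$. As $U-U'=X_a-X_b$ is uniform, both $P(U=0,U'=0)$ and $P(U=1,U'=2)$ equal $1/3$. But their difference is $P(U=0)-P(U'=2)=1/3$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
($\Leftarrow$) Apply Proposition \ref{prop:exist} with $R=\emptyset$.

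($\Rightarrow$) Let $H,K$ be active at $x^*$ and satisfy \eqref{eq:conflict}. Choose $f\in F_H$ and $g\in F_K$ with $f(x^*)=g(x^*)=1$. For each $w$ choose $\psi_w\in I_w$ with $|\psi_w|\le1$ and $\psi_w(x_w^*)=1$. With $\alpha,\beta$ from Lemma \ref{lem:tri}, define
\[
q_H=\frac1{|\X_H|}\Big(1+\alpha\prod_{w\in H\sm\{v,a\}}\psi_w\Big),\qquad
q_K=\frac1{|\X_K|}\Big(1+\beta\prod_{w\in K\sm\{v,b\}}\psi_w\Big).
\]
These are positive distributions whose proper margins are uniform. Let $\theta\in L$ have blocks $\theta_H=f\,\Delta_H\log q_H$ and $\theta_K=g\,\Delta_K\log q_K$, and all other blocks zero.

Suppose $p$ attains $\theta$. Then Lemma \ref{lem:two} applies with every $\pi_w$ uniform. By its part (i) and Lemma \ref{lem:mixed}, we have $p(x_H\mid x^*_{H^-})=q_H$ and $p(x_K\mid x^*_{K^-})=q_K$. By parts (ii) and (iii), the law of $(X_v,X_a,X_b)$ given $X_W=x_W^*$ has exactly the margins excluded by Lemma \ref{lem:tri}. So $\theta$ is not attainable.
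\end{proof}

\subsection{Proof of Theorem \ref{thm:int}}\label{pf:int}

In this subsection and the next, let $\chi_w(x_w)$ equal $1$ if $x_w=0$ and $-1$ otherwise. Put $\chi_A=\prod_{w\in A}\chi_w$, $y_w=\chi_w(x_w)$ and $Y_w=\chi_w(X_w)$. Any three variables with values $\pm1$ satisfy
\begin{equation}\label{eq:corr}
|\E Y_vY_a|+|\E Y_vY_b|\le1+|\E Y_aY_b|,
\end{equation}
because $|\E Y_v(Y_a\pm Y_b)|\le\E|Y_a\pm Y_b|=1\pm\E Y_aY_b$.

\begin{proof}[Proof of Theorem \ref{thm:int}]
The implication (iii)$\Rightarrow$(i) is immediate.

(ii)$\Rightarrow$(iii). Let $N(x_A)$ count the $r\in A\cap R$ with $x_r\ne0$. For a positive array $m$ on $\X$ and real $\epsilon$, put
\[
m_D^\epsilon(x_D)=\sum_{x_{V\sm D}}\epsilon^{N(x_{V\sm D})}m(x),\qquad
\Psi(m,\epsilon)=\Big(S_Vm,\ \big(\Delta_H\log m^\epsilon_{\an(H)}\big)_H\Big),
\]
where $0^0=1$ and $H$ runs over the non-empty barren sets. Then $m_D^0=S_{V\sm D}m$ is positive, so $\Psi$ is smooth near $(m,0)$. Given $\theta\in L$, Proposition \ref{prop:exist} provides $m$ with $\Psi(m,0)=(1,\theta)$.

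We claim that the derivative of $\Psi(\,\cdot\,,0)$ at $m$ is invertible. By \eqref{eq:dim}, its domain and its target $\R\oplus\bigoplus_H\Theta_H$ have the same dimension, so it is enough to show that it is injective. Let $\dot m$ be in its kernel, and put $\dot m_D=S_{V\sm D}\dot m$. We show that $\dot m_D=0$ for ancestral $D$ by induction, starting from $\dot m_\emptyset=0$.

Let $H=\barren(D)$, $Q=H\sm R$, $C=H\cap R$ and $\ell=\dot m_D/m_D^0$. We have $\Delta_H\ell=0$, and by induction $S_h\dot m_D=0$ for all $h\in H$. Thus $\ell$ vanishes wherever $x_r=0$ for some $r\in C$, so $\nabla_C\ell=\ell$. Since $\nabla_r\Delta_r=\nabla_r$, we obtain $\Delta_Q\ell=\nabla_C\Delta_H\ell=0$. So $\ell$ is a sum of functions each omitting some $x_h$ with $h\in Q$; if $Q=\emptyset$, then $\ell=0$. But $\dot m_D$ sums to zero over each such $x_h$, and hence
\[
\sum_{x_D}\frac{\dot m_D^2}{m_D^0}=\sum_{x_D}\dot m_D\,\ell=0 .
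\]
This gives $\dot m_D=0$. Taking $D=V$ proves the claim.

By the implicit function theorem, for every sufficiently small $\epsilon>0$ there is a positive array $\tilde m$ with $\Psi(\tilde m,\epsilon)=(1,\theta)$. Let $p(x)\propto\epsilon^{N(x)}\tilde m(x)$. Then $p_D(x_D)\propto\epsilon^{N(x_D)}\tilde m_D^\epsilon(x_D)$, so
\[
\theta_H(p)=\theta_H+(\log\epsilon)\,\Delta_HN(x_{\an(H)}).
\]
Since $N$ is a sum of functions of one variable, $\Delta_HN$ vanishes unless $H=\{r\}$ with $r\in R$. In that case it equals $-\Delta_r\mathbb I\{x_r=0\}$. Hence $\theta(p)=\theta+te_R$ with $t=-\log\epsilon$.

(i)$\Rightarrow$(ii). Suppose a conflict $\{v,a,b\}$, arising from heads $H$ and $K$, misses $R$. Both heads are active everywhere, and a real vector space is not a finite union of proper subspaces. So there are $f\in F_H$ and $g\in F_K$ with no zeros, which we scale so that $|f|,|g|\ge1$. For $w\in\{v,a,b\}$ choose a positive distribution $\pi_w$ with $\pi_w(0)=1/2$. Define $\theta\in L$ by
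\[
\theta_H=f\,\Delta_H\chi_H,\qquad\theta_K=g\,\Delta_K\chi_K,\qquad\theta_w=\Delta_w\log\pi_w\quad(w=v,a,b),
\]
with all other blocks zero. Suppose $p$ attains $\theta$ after some change to the intercepts of $R$. Then Lemma \ref{lem:two} applies, for some distributions $\pi_w$ at the remaining vertices. We derive a contradiction whatever these are.

Let $\rho_w$ be the law of $Y_w$ under $\pi_w$, let $\rho_H=\prod_{w\in H}\rho_w$, and let $\mu$ be the least value of $\rho_H$. For $|\delta|<\mu$, put
\[
q_\delta(x_H)=\pi_H(x_H)\Big(1+\frac{\delta\,\chi_H(x_H)}{\rho_H(y_H)}\Big).
\]
This is positive. It has the same proper margins as $\pi_H$, because $Y_w/\rho_w(Y_w)$ has mean zero under $\pi_w$. Expand the logarithm of the bracket as a multilinear polynomial in $y_H$. The operator $\Delta_H$ annihilates $\log\pi_H$ and every monomial except $\chi_H$. Therefore
\[
\Delta_H\log q_\delta=c(\delta)\,\Delta_H\chi_H,\qquad
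c(\delta)=2^{-|H|}\sum_{y\in\{\pm1\}^H}\artanh\frac{\delta}{\rho_H(y)} .
\]
To obtain this form of the coefficient, pair the sign vectors which differ only in $y_v$, and use $\rho_v(1)=\rho_v(-1)$. The function $c$ maps $(-\mu,\mu)$ onto $\R$, and $|c(\delta)|\le\artanh(|\delta|/\mu)$. By Lemmas \ref{lem:two}(i) and \ref{lem:mixed}, $p(x_H\mid x_{H^-})=q_\delta$, where $c(\delta)=f(x)$. In particular $|\delta|/\mu\ge\tanh1$.

Choose $x_W$ so that each $y_w$, $w\in W$, minimizes $\rho_w$. Then $\rho_H(y_H)=\mu$ for all values of $y_v$ and $y_a$, and Lemma \ref{lem:two}(iii) gives
\[
|\E(Y_vY_a\mid x_W)|=|\delta|/\mu\ge\tanh1>\tfrac12 .
\]
The same argument for $K$, with the same $x_W$, gives $|\E(Y_vY_b\mid x_W)|>1/2$. Lemma \ref{lem:two}(ii) gives $\E(Y_aY_b\mid x_W)=0$. This contradicts \eqref{eq:corr}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:top}}\label{pf:top}

We will show that $\M(\G)$ is contractible, while one fibre of $\eta$ is not. Recall that a retract of a contractible space is contractible.

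\begin{lemma}\label{lem:contract}
$\M(\G)$ is contractible.
\end{lemma}

\begin{proof}
Let $u$ be last in a topological ordering, and put $p^t=(1-t)p+t\,p_{V\sm u}/k_u$ for $0\le t\le1$. The law of $X_{V\sm u}$ does not change with $t$. The conditional law of $X_u$ given any other variables is mixed with the uniform law, with weight $t$. So \eqref{eq:local} is preserved for this ordering, and $p^t\in\M(\G)$. This is a deformation retraction onto a copy of the model for the subgraph induced by $V\sm u$. The result follows by induction.
\end{proof}

\begin{lemma}\label{lem:bu}
Let $\mathcal B$ be the set of positive laws of $(Y_v,Y_a,Y_b)\in\{\pm1\}^3$ under which the pairs $va$, $vb$ and $ab$ have marginal log odds ratios $4$, $4$ and $0$. Then $\mathcal B$ is not contractible.
\end{lemma}

\begin{proof}
Reversing all three signs defines an involution $\tau$ of $\mathcal B$. The mean vector $\gamma:\mathcal B\to\R^3$ satisfies $\gamma\circ\tau=-\gamma$. It never vanishes: with zero means the three correlations would be $\tanh1$, $\tanh1$ and $0$, contrary to \eqref{eq:corr}.

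Suppose $\mathcal B$ is contractible. We construct continuous maps $g_i:\mathbb S^i\to\mathcal B$ with $g_i(-s)=\tau g_i(s)$. For $g_0$, choose any point and its image under $\tau$. Given $g_i$, use contractibility to extend it over the upper hemisphere of $\mathbb S^{i+1}$, and use the symmetry to define it on the lower one. Then $\gamma\circ g_3$ is a continuous odd map $\mathbb S^3\to\R^3$ with no zero, which contradicts the Borsuk--Ulam theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:top}]
Among heads with at least three vertices, choose $H_0$ with $\an(H_0)$ inclusion-minimal. Apply Lemma \ref{lem:full}(ii) to three of its vertices, obtaining $v,a,b$ and heads $H,K$. Both $\an(H)$ and $\an(K)$ are proper subsets of $\an(H_0)$, so minimality gives $H=\{v,a\}$ and $K=\{v,b\}$. By Lemma \ref{lem:full}(i), $\{v,a,b\}$ is a head, and by minimality it equals $H_0$. Put $W=H_0^-$.

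Let $\eta$ consist of the blocks $\theta_{va}$ and $\theta_{vb}$, together with $\theta_{ab}$ if $\{a,b\}$ is a head. If it is not a head, then $\theta_{ab}=0$ throughout $\M(\G)$. By Corollary \ref{cor:full}, $\eta$ is onto.

We first show that for $p\in\M(\G)$ and each pair $J=\{u,w\}\subset H_0$,
\begin{equation}\label{eq:pair}
\Delta_J\log p(x_J\mid x_W)=\theta_J(p).
\end{equation}
The set $D=W\cup J$ is ancestral, and by minimality it contains no head of size three or more. Suppose $w\notin\dis_D(u)$. Then $J$ is not a head, and $w\notin\mb(u,D)$ since $w$ has no children in $D$. By \eqref{eq:local} and Theorem \ref{thm:er}, both sides of \eqref{eq:pair} vanish. Suppose instead that $w\in\dis_D(u)$. Then $\barren(\dis_D(u))$ is a head containing $J$, so it equals $J$. Hence $\mb(u,D)\subseteq\an(J)$, and \eqref{eq:local} gives $p(x_u\mid x_{D\sm u})=p(x_u\mid x_{\an(J)\sm u})$. Taking logarithms and applying $\Delta_J$ proves \eqref{eq:pair}.

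Now consider the fibre
\[
\Phi=\{p\in\M(\G):\ \theta_{va}(p)=\Delta_{va}\chi_{va},\ \ \theta_{vb}(p)=\Delta_{vb}\chi_{vb},\ \ \theta_{ab}(p)=0\}.
\]
For $p\in\Phi$, let $\kappa(p)$ be the law of $(Y_v,Y_a,Y_b)$ given $X_W=0$. By \eqref{eq:pair}, the table $p(x_v,x_a\mid X_W=0)$ has the form $f_1(x_v)f_2(x_a)\exp(y_vy_a)$. Summing over states with the same sign preserves this form, so $(Y_v,Y_a)$ has log odds ratio $4$. The other two pairs are treated in the same way. Thus $\kappa$ maps $\Phi$ continuously into $\mathcal B$.

Conversely, for $\nu\in\mathcal B$ define a positive distribution $\sigma(\nu)$ as follows. Draw $(Y_v,Y_a,Y_b)$ from $\nu$. Given these, draw each $X_w$, $w\in H_0$, independently and uniformly from the states with $\chi_w(x_w)=Y_w$. Let all other variables be uniform and independent of everything else.

Under $\sigma(\nu)$ we have $\theta_J=0$ for barren $J\nsubseteq H_0$. For $J\subseteq H_0$, the block $\theta_J$ depends only on $x_J$, because $\an(J)\cap H_0=J$. The blocks of the three pairs take the values which define $\Phi$. Every non-empty subset of $H_0$ is a head, except possibly $\{a,b\}$, whose block is zero. So Theorem \ref{thm:er} gives $\sigma(\nu)\in\Phi$. The map $\sigma$ is continuous and $\kappa\circ\sigma$ is the identity, so $\mathcal B$ is homeomorphic to a retract of $\Phi$. By Lemma \ref{lem:bu}, $\Phi$ is not contractible.

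Suppose $(\eta,\psi)$ were a homeomorphism onto $\R^j\times Z$. Then every fibre of $\eta$ would be a retract of $\M(\G)$, and hence contractible by Lemma \ref{lem:contract}. This contradiction proves the first assertion.

It also proves the `only if' part of the second, on taking $\psi$ to be all the components other than $\eta$. For the `if' part, the ingenuous parameters map $\M(\G)$ bijectively onto $L$, by Theorem \ref{thm:sub} and Lemmas \ref{lem:unique} and \ref{lem:full}. The inverse is continuous by the inverse function theorem, using the derivative calculation of Section \ref{pf:int} with $R=\emptyset$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barndorff-Nielsen(1978)]{bn78}
O.~E. Barndorff-Nielsen. \emph{Information and Exponential Families in Statistical Theory}. Wiley, 1978.

\bibitem[Bergsma and Rudas(2002)]{br02}
W.~P. Bergsma and T.~Rudas. Marginal models for categorical data. \emph{Ann. Statist.}, 30:140--159, 2002.

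\bibitem[Colombi and Forcina(2014)]{cf14}
R.~Colombi and A.~Forcina. A class of smooth models satisfying marginal and context specific conditional independencies. \emph{J. Multivariate Anal.}, 126:75--85, 2014.

\bibitem[Cornfield(1951)]{cornfield51}
J.~Cornfield. A method of estimating comparative rates from clinical data. \emph{J. Natl. Cancer Inst.}, 11:1269--1275, 1951.

\bibitem[Csisz\'ar(1975)]{csiszar75}
I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.}, 3:146--158, 1975.

\bibitem[Evans(2011)]{evans11}
R.~J. Evans. \emph{Parametrizations of Discrete Graphical Models}. PhD thesis, University of Washington, 2011.

\bibitem[Evans(2015)]{evans15}
R.~J. Evans. Smoothness of marginal log-linear parameterizations. \emph{Electron. J. Statist.}, 9:475--491, 2015.

\bibitem[Evans and Richardson(2013)]{er13}
R.~J. Evans and T.~S. Richardson. Marginal log-linear parameters for graphical Markov models. \emph{J. Roy. Statist. Soc. Ser. B}, 75:743--768, 2013. arXiv:1105.6075.

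\bibitem[Evans and Richardson(2014)]{er14}
R.~J. Evans and T.~S. Richardson. Markovian acyclic directed mixed graphs for discrete data. \emph{Ann. Statist.}, 42:1452--1482, 2014.

\bibitem[Glonek and McCullagh(1995)]{gm95}
G.~F.~V. Glonek and P.~McCullagh. Multivariate logistic models. \emph{J. Roy. Statist. Soc. Ser. B}, 57:533--546, 1995.

\bibitem[Lupparelli et~al.(2009)]{lmb09}
M.~Lupparelli, G.~M. Marchetti, and W.~P. Bergsma. Parameterizations and fitting of bi-directed graph models to categorical data. \emph{Scand. J. Statist.}, 36:559--576, 2009.

\bibitem[Marchetti and Wermuth(2016)]{mw16}
G.~M. Marchetti and N.~Wermuth. Palindromic Bernoulli distributions. \emph{Electron. J. Statist.}, 10:2435--2460, 2016.

\bibitem[Matou\v{s}ek(2003)]{matousek03}
J.~Matou\v{s}ek. \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.

\bibitem[Nicolussi and Cazzaro(2017)]{nc17}
F.~Nicolussi and M.~Cazzaro. Context-specific independencies for ordinal variables in chain regression models. arXiv:1712.05229, 2017.

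\bibitem[Richardson(2003)]{richardson03}
T.~S. Richardson. Markov properties for acyclic directed mixed graphs. \emph{Scand. J. Statist.}, 30:145--157, 2003.

\bibitem[Richardson(2009)]{richardson09}
T.~S. Richardson. A factorization criterion for acyclic directed mixed graphs. In \emph{Proceedings of the 25th Conference on Uncertainty in Artificial Intelligence}, 2009.

\bibitem[Richardson et~al.(2017)]{rrw17}
T.~S. Richardson, J.~M. Robins, and L.~Wang. On modeling and estimation for the relative risk and risk difference. \emph{J. Amer. Statist. Assoc.}, 112:1121--1130, 2017.

\bibitem[Rudas and Bergsma(2023)]{rb23}
T.~Rudas and W.~Bergsma. Marginal models: an overview. arXiv:2304.03380, 2023.

\bibitem[Shpitser et~al.(2013)]{serr13}
I.~Shpitser, R.~J. Evans, T.~S. Richardson, and J.~M. Robins. Sparse nested Markov models with log-linear parameters. In \emph{Proceedings of the 29th Conference on Uncertainty in Artificial Intelligence}, 2013. arXiv:1309.6863.

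\end{thebibliography}

\end{document}
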